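\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HY}{\mathcal{H}_Y}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jxi}{\langle\xi\rangle}

\title{Exact Saturation Rates for Regularized Conditional Mean Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates for the conditional mean embedding (CME) assume a source condition of order $\beta$ and improve as $\beta$ grows. We ask for which $\beta$ any conditional distribution satisfies this condition, and how fast the usual estimator can be on its most favourable target. We treat Mat\'ern input kernels of every Sobolev order $s>d/2$ on every bounded Lipschitz domain in $\R^d$. If the output space contains the constants, the source condition can be satisfied exactly when $\beta<1+1/(2s)$. No noisy conditional distribution is then learned faster than $n^{-(2s+1)/(2s+1+d)}$, either by ridge regression or by a spectral algorithm of higher qualification, and every smooth one is learned at this rate. This replaces the known saturation bound $n^{-4s/(4s+d)}$ by the exact one. In squared RKHS norm the exact rate is $n^{-1/(2s+1+d)}$. The same exponents hold for Gaussian and Mat\'ern output kernels whenever the output has moments of all orders, while heavy-tailed outputs can be learned polynomially faster.
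\end{abstract}

\section{Introduction}
Kernel methods represent the law of $Y$ given $X$ by the conditional mean embedding
\[
F_*(x):=\E[\phi_Y(Y)\mid X=x],
\]
where $\phi_Y$ is the feature map of a reproducing kernel Hilbert space (RKHS) $\HY$ \cite{song,park}. The standard estimate of $F_*$ is a vector-valued ridge regression \cite{grun}. Li, Meunier, Mollenhauer and Gretton \cite{li22} measure the smoothness of $F_*$ on a scale of spaces $[\G]^\beta$. For $1\le\beta\le2$ they prove the squared $L_2$ rate $n^{-\beta/(\beta+p)}$, where $p$ describes the eigenvalue decay of the input kernel. The range $\beta>1$ is the one that gives rates in RKHS norm, on which guarantees in causal inference are built \cite{singh}.

Later work \cite{li24,meunier} treats the CME as a special case of regression with values in a Hilbert space. In particular, \cite{meunier} extends the saturation theorem of \cite{lzl}: ridge regression cannot beat $n^{-2/(2+p)}$, whereas spectral algorithms of higher qualification can exploit $\beta>2$. But a CME is not an arbitrary regression function, because every conditional distribution has total mass one. This leaves two questions.
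\begin{enumerate}
\item For which $\beta$ does $[\G]^\beta$ contain a CME at all? Constant functions are known to cause difficulties when they lie outside the input RKHS \cite{klebanov}, and \cite{li22} closes by asking how to treat them. A Mat\'ern RKHS on a bounded domain contains the constants, and smooth transition densities leave it invariant \cite{colbrook}, so this case appears to be free of such difficulties.
\item What is the best rate that the estimator achieves on an actual conditional distribution? A minimax bound concerns the hardest target in a class and does not answer this.
\end{enumerate}

We answer both questions for Mat\'ern input kernels. We first find the \textbf{exact smoothness of the constant function}, which is
\[
\beta_*:=1+\frac1{2s}<2
\]
for every Lipschitz domain and every length-scale (Theorem~\ref{th:const}). We deduce that \textbf{source conditions beyond $\beta_*$ hold for no distribution} with a standard output kernel, unless $Y$ has heavy tails (Theorem~\ref{th:range}). We then prove a \textbf{lower bound for each individual conditional distribution}, valid for all spectral algorithms and in all norms between $L_2$ and the RKHS (Theorem~\ref{th:lower}). It is matched on every smooth conditional distribution (Theorem~\ref{th:upper}).

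The mechanism is a boundary effect, and such effects have a long history. A smoothing spline gains only half a derivative on targets that violate its natural boundary conditions \cite{rice}. The same half derivative appears in surface spline interpolation \cite{johnson}, and \cite{ksw} discusses the boundary conditions hidden in powers of a Sobolev RKHS. In those problems some targets satisfy the boundary conditions and are approximated faster. We show that a light-tailed conditional distribution is never such a target. For general $s$ and a Lipschitz domain the boundary conditions are not explicit, and our proof does not use them. Its upper estimate adapts Savar\'e's variational method \cite{savare}. Its lower estimate combines translation invariance with a duality argument of Aubin--Nitsche type.

\section{Background}
We use the notation of \cite{li22}. The variables $X\in E_X$ and $Y\in E_Y$ have laws $\pi$ and $\nu$, and $Pg:=\E[g(Y)\mid X=\cdot\,]$. Thus $Pg=\langle F_*,g\rangle_{\HY}$ for $g\in\HY$. The following assumptions are in force throughout.
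\begin{itemize}
\item[1.] $E_X=\overline\Omega$, where $\Omega\subset\R^d$ is a bounded Lipschitz domain, and $\pi$ has a density on $\Omega$ that is bounded above and away from zero.
\item[2.] $k_X(x,x')=\psi(x-x')$ is a Mat\'ern kernel: $\hat\psi(\xi)\propto(\ell^{-2}+|\xi|^2)^{-s}$ with $\ell>0$ and real $s>d/2$. The Laplace kernel is the case $s=(d+1)/2$.
\item[3.] $k_Y$ is measurable, $k_Y(y,y)\le\kappa_Y^2$, and $\HY$ is separable with orthonormal basis $(d_j)$.
\end{itemize}

\textbf{Interpolation Spaces:} Write $C:=\E[\phi_X(X)\otimes\phi_X(X)]$. It has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and eigenfunctions $e_i$ such that $(e_i)$ is an orthonormal basis of $L_2(\pi)$ and $(\mu_i^{1/2}e_i)$ is one of $\HX$. The spaces $[\mathcal H]_X^\beta\subseteq L_2(\pi)$ and $[\G]^\beta\subseteq L_2(\pi;\HY)$ consist of the functions for which
\[
\|f\|_\beta^2:=\sum_i\mu_i^{-\beta}\langle f,e_i\rangle_{L_2(\pi)}^2,
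\qquad
\|F\|_\beta^2:=\sum_j\|\langle F,d_j\rangle_{\HY}\|_\beta^2
\]
are finite \cite{fs,li22}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:proj}
\|\langle F,g\rangle_{\HY}\|_\beta\le\|F\|_\beta\|g\|_{\HY}.
\end{equation}
The source condition of order $\beta$ is
\begin{equation}\label{src}\tag{SRC}
F_*\in[\G]^\beta .
\end{equation}
Put $p:=d/(2s)<1$. Under Assumptions 1 and 2 it is standard \cite{et,fs} that
\begin{equation}\label{eq:evd}
\mu_i\asymp i^{-1/p},\qquad [\mathcal H]_X^\alpha\hookrightarrow L_\infty(\pi)\quad\text{for all }\alpha>p .
\end{equation}
These are the conditions (EVD+) and (EMB) of \cite{li22}.

\textbf{Spectral Algorithms:} Given an i.i.d.\ sample $(x_i,y_i)_{i\le n}$, let $\hat C:=\frac1n\sum_i\phi_X(x_i)\otimes\phi_X(x_i)$ and
\[
\hat F_\lambda(x):=\sum_{i=1}^nw_i(x)\phi_Y(y_i),\qquad w_i:=\tfrac1nh_\lambda(\hat C)\phi_X(x_i)\in\HX .
\]
We require the filter $h_\lambda$ and its residual $r_\lambda(t):=1-th_\lambda(t)$ to satisfy, for some $E\ge1$,
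\begin{equation}\label{eq:filter}
|h_\lambda(t)|\le\frac{E}{t+\lambda},\qquad|r_\lambda(t)|\le\frac{E\lambda}{t+\lambda}\qquad(t\ge0,\ \lambda>0).
\end{equation}
Ridge regression, $h_\lambda(t)=(t+\lambda)^{-1}$, gives the estimator of \cite{li22}. Iterated ridge regression, gradient flow and spectral cut-off also satisfy \eqref{eq:filter}. For $0\le\gamma\le1$ we study the risk given the design,
\[
R_{n,\gamma}(\lambda):=\E\big[\|\hat F_\lambda-F_*\|_\gamma^2\,\big|\,x_1,\dots,x_n\big]\in[0,\infty].
\]

\textbf{Cost of the Constant on the Output Side:} Let $\one$ be the constant function and
\[
\rho(\epsilon):=\min\big\{\|g\|_{\HY}:\|\one-g\|_{L_2(\nu)}\le\epsilon\big\},\qquad\min\emptyset:=\infty .
\]
The function $\rho$ is bounded if some element of $\HY$ equals one $\nu$-almost everywhere. This covers bounded $Y$ with a Mat\'ern kernel, and finite $E_Y$ with a strictly positive definite kernel. For a Gaussian or Mat\'ern kernel on $\R^m$, Lemma~\ref{lm:rho} gives
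\begin{equation}\label{eq:rho}
\rho(\epsilon)=O(\epsilon^{-m/q})\ \text{ if }\E|Y|^q<\infty,\qquad
\rho(\epsilon)^2=O\big(\log^{m/2}(1/\epsilon)\big)\ \text{ if $Y$ is sub-Gaussian}.
\end{equation}

\section{Range of the Source Condition for CME}
We begin with scalar functions. The spectral tail of $f\in L_2(\pi)$ is
\[
T_f(\lambda):=\sum_{i:\,\mu_i\le\lambda}\langle f,e_i\rangle_{L_2(\pi)}^2 .
\]
Call $f$ \emph{flat} if there is a unit vector $\omega$ such that $f$ is constant on every segment in $\Omega$ parallel to $\omega$. Constants are flat, and so is any function that ignores one covariate.

\begin{theo}\label{th:const}
Let $f\in H^{s+1}(\Omega)$.
\begin{enumerate}
\item $T_f(\lambda)\le K\|f\|_{H^{s+1}(\Omega)}^2\lambda^{\beta_*}$ for all $\lambda>0$, with $K$ independent of $f$.
\item If $f$ is flat and nonzero, there is $c>0$ such that $T_f(\lambda)\ge c\lambda^{\beta_*}$ for all $0<\lambda\le1$.
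\end{enumerate}
In particular, $\one\in[\mathcal H]_X^\beta$ if and only if $\beta<\beta_*$.
\end{theo}

So no smooth function has a heavier spectral tail than the constant, up to a constant factor. The identity $P\one=\one$ passes this on to CMEs. For positive statements we use ordinary smoothness in $x$:
\begin{equation}\label{smo}\tag{SMO}
\sum_j\|\langle F_*,d_j\rangle_{\HY}\|_{H^{s+1}(\Omega)}^2<\infty .
\end{equation}
By Minkowski's inequality, \eqref{smo} holds if $Y$ has a conditional density, with respect to a finite measure, whose $H^{s+1}(\Omega)$ norm in $x$ is bounded uniformly in $y$. Independent $X$ and $Y$ are an example.

\begin{theo}\label{th:range}
\begin{enumerate}
\item \eqref{smo} implies \eqref{src} for every $\beta<\beta_*$.
\item If $\rho$ is bounded, \eqref{src} fails for every $\beta\ge\beta_*$. If $\rho(\epsilon)=O(\epsilon^{-\zeta})$, it fails for every $\beta>(1+\zeta)\beta_*$.
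\item Let $k_Y$ be a Gaussian or Mat\'ern kernel on $\R^m$. For $q>0$, let $\beta(q)$ be the supremum of the $\beta$ for which some distribution with marginal $\pi$ and $\E|Y|^q<\infty$ satisfies \eqref{src}. Then
\[
\beta_*+\frac{\beta_*-p}{2}\cdot\frac mq\ \le\ \beta(q)\ \le\ \beta_*+\beta_*\cdot\frac mq .
\]
\end{enumerate}
\end{theo}

By part 3, a source condition of order above $\beta_*$ forces some moment of $Y$ to be infinite. No single finite moment is enough to exclude all such orders.

\begin{rem}
Theorem 3 of \cite{li22} asserts, for every $\beta\le2$, that there is a hard distribution satisfying \eqref{src}. The CMEs constructed there are a constant plus a perturbation, and the constant is measured in a separate norm. In our setting this is harmless for $\beta<\beta_*$. For $\beta\ge\beta_*$ and $\one\in\HY$ the assertion cannot hold as written, since no distribution satisfies \eqref{src}. If \eqref{src} is instead read modulo constants, independent pairs satisfy it for all $\beta$, and then the upper rate fails for $\beta>\beta_*$ by Appendix~\ref{sec:bias}. The bounds of \cite{li24,meunier} for unconstrained Hilbert-valued regression are not affected.
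\end{rem}

\section{Learning Rate for Smooth CMEs}
Theorem~\ref{th:range} and \cite{li22} give, under \eqref{smo}, the rate of each order $\beta<\beta_*$. The rate of order $\beta_*$ also holds, with no logarithmic loss, even when \eqref{src} fails at $\beta_*$. Set
\[
\lambda_n:=n^{-1/(\beta_*+p)} .
\]

\begin{theo}\label{th:upper}
Let \eqref{smo} hold and $0\le\gamma\le1$. There is $K>0$ such that for all sufficiently large $n$, with probability at least $1-2/n$,
\[
R_{n,\gamma}(\lambda_n)\le K\,n^{-\frac{\beta_*-\gamma}{\beta_*+p}} .
\]
\end{theo}

\section{Lower Bound}
The lower bound needs no smoothness. As in the saturation theorems of \cite{lzl,meunier}, we assume that there is noise:
\begin{equation}\label{var}\tag{VAR}
\sigma^2(x):=\E\big[\|\phi_Y(Y)-F_*(x)\|_{\HY}^2\mid X=x\big]\ge\sigma^2>0\quad\text{for $\pi$-almost all }x .
\end{equation}

\begin{theo}\label{th:lower}
Let $0\le\gamma\le1$. There are $c>0$ and $n_0$, depending only on $\pi$, $k_X$, $E$ and $\gamma$, with the following property. For every output kernel, every conditional distribution satisfying \eqref{var} and every $n\ge n_0$, with probability at least $1-3/n$,
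\[
\inf_{\lambda>0}R_{n,\gamma}(\lambda)\ \ge\ c\,\min\big\{\sigma^2,\rho(n^{-2})^{-2}\big\}\;n^{-\frac{\beta_*-\gamma}{\beta_*+p}} .
\]
\end{theo}

The infimum allows $\lambda$ to be tuned with knowledge of the design and of the true distribution. If $\rho$ is bounded, Theorems~\ref{th:upper} and \ref{th:lower} show that every distribution satisfying \eqref{smo} and \eqref{var} has, with probability tending to one,
\[
\inf_\lambda R_{n,0}(\lambda)\asymp n^{-\frac{2s+1}{2s+1+d}},\qquad
\inf_\lambda R_{n,1}(\lambda)\asymp n^{-\frac{1}{2s+1+d}} .
\]
For Gaussian and Mat\'ern output kernels, \eqref{eq:rho} shows that the two bounds differ by at most a factor $O(\log^{m/2}n)$ when $Y$ is sub-Gaussian, and by $n^{o(1)}$ when $Y$ has all moments.

The earlier saturation bound $n^{-2/(2+p)}=n^{-4s/(4s+d)}$ \cite{meunier} is polynomially smaller. It is also specific to ridge regression, while Theorem~\ref{th:lower} applies to filters of arbitrary qualification. The difference is large in RKHS norm. For the Mat\'ern-$5/2$ kernel in $\R^3$, where $s=4$, the value $\beta=2$ would give $n^{-8/19}$, and the true rate is $n^{-1/12}$. On smooth targets the RKHS-norm rate becomes slower as the kernel becomes smoother.

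\begin{rem}
The factor involving $\rho$ cannot be removed. The distributions built for Theorem~\ref{th:range}(3) satisfy \eqref{var}, and \eqref{src} for some $\beta\in(\beta_*,2]$. By Theorem 2 of \cite{li22}, ridge regression learns them at the faster rate $n^{-(\beta-\gamma)/(\beta+p)}$.
\end{rem}

\section{Conclusion}
A CME estimator has to learn that probabilities sum to one. With a Mat\'ern kernel on a bounded domain, this alone causes as much bias as any smooth target. It restricts the source condition to $\beta\le1+1/(2s)$ for light-tailed outputs, and it fixes the learning rate on all smooth noisy conditional distributions with such outputs.

Our bounds concern a fixed kernel and tuning that does not use the responses. We have not determined the coefficient of $m/q$ in Theorem~\ref{th:range}(3), nor whether $\beta=\beta_*$ can occur when $\rho$ grows logarithmically.

\appendix

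\section{Proof of Theorem \ref{th:const}}
Put $\theta:=1/(2s)\in(0,1)$, so that $\beta_*=1+\theta$. The positive constants $c,K$ may change from line to line. For $f\in\HX$ define
\begin{equation}\label{eq:G}
G_f(\lambda):=\langle f,\lambda(C+\lambda)^{-1}f\rangle_{\HX}
=\sup_{v\ne0}\frac{\langle f,v\rangle_{\HX}^2}{\|v\|_{\HX}^2+\lambda^{-1}\|v\|_{L_2(\pi)}^2}.
\end{equation}
All four theorems rest on the following estimates.

\begin{prop}\label{pr:G}
\begin{enumerate}
\item[(a)] $G_f(\lambda)\le K\|f\|_{H^{s+1}(\Omega)}^2\lambda^\theta$ for all $f\in H^{s+1}(\Omega)$ and $\lambda>0$.
\item[(b)] If $f\in H^{s+1}(\Omega)$ is flat and nonzero, then $G_f(\lambda)\ge c\lambda^\theta$ for $0<\lambda\le1$, with $c$ depending on $f$.
\item[(c)] $G_{\phi_X(x)}(\lambda)\le K\lambda^{1-p}$ for all $x\in E_X$ and $\lambda>0$.
\end{enumerate}
\end{prop}

\paragraph{Sketch of Proof.} The decay of $G_f$ measures the smoothness on $\R^d$ of the minimal-norm extension of $f$. Moving the boundary by $t$ changes the minimal extension of a smooth function by $O(\sqrt t)$, which gives (a). If $f$ is flat, its extension differs from a translate by a function that comes entirely from moving the boundary. This difference has size $t$ against a fixed test function. By duality its norm is at least of order $\sqrt t$, which gives (b).

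\medskip
After rescaling $\Omega$ and the kernel, the RKHS of $\psi$ on $\R^d$ is $H^s(\R^d)$ with norm $|\cdot|_s$, where
\[
|v|_r^2:=\int\jxi^{2r}|\hat v(\xi)|^2\,d\xi,\qquad\jxi:=(1+|\xi|^2)^{1/2}.
\]
For open $U\subseteq\R^d$, let $\Pi_U$ be the orthogonal projection of $H^s(\R^d)$ whose kernel consists of the functions vanishing on $U$. Then $\Pi_Ug$ has the least norm among functions equal to $g$ on $U$, and $\Pi_U$ increases with $U$. We identify $\HX$ isometrically with the range of $\Pi_\Omega$, so each $f\in\HX$ stands for its minimal extension. (For the Laplace kernel, the extension of $\one$ is the potential function of \cite{meckes}.)

\subsection{Moving the Boundary}
Let $\delta(x):=\operatorname{dist}(x,\Omega^c)-\operatorname{dist}(x,\Omega)$, which is $1$-Lipschitz. For $t\in\R$ put $\Omega_t:=\{\delta>-t\}$ and $\Pi_t:=\Pi_{\Omega_t}$. Then
\begin{equation}\label{eq:nest}
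\Omega_{-t}\subseteq\Omega+z\subseteq\Omega_t\qquad\text{whenever }|z|\le t .
\end{equation}

\begin{lma}\label{lm:flow}
There are $t_0\in(0,1]$ and a smooth compactly supported vector field $V$ whose flow $\Phi_t$ satisfies, for $0<t\le t_0$ and $v\in H^s(\R^d)$,
\[
\Phi_t(\Omega_t)\subseteq\Omega_{-t},\qquad
|v\circ\Phi_t|_s^2\le(1+Kt)|v|_s^2,\qquad
|v\circ\Phi_t-v|_{s-1}\le Kt|v|_s .
\]
\end{lma}
\begin{proof}
Near a boundary point, $\delta$ is the signed distance of the region above an $L$-Lipschitz graph, with upward unit vector $u$. This region is mapped into itself by translation along $u+z$ whenever $|z|\le1/(1+L)$. So $\delta$ is nondecreasing in all these directions. Since $|\nabla\delta|=1$ almost everywhere, $u\cdot\nabla\delta\ge1/(1+L)$ almost everywhere near that point.

Combining finitely many such vectors with nonnegative smooth cut-offs gives $V$ and $t_0$ such that $V\cdot\nabla\delta\ge0$ almost everywhere, and $V\cdot\nabla\delta\ge2$ almost everywhere on $\{|\delta|<3t_0\}$. By Fubini's theorem, almost every trajectory spends zero time in the exceptional null set. Hence
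\[
\delta(\Phi_t(x))\ge\min\{\delta(x)+2t,\,3t_0\}
\]
for almost all $x$ with $\delta(x)>-3t_0$, and by continuity for all of them. This proves the inclusion.

Let $\Lambda:=(1-\Delta)^{1/2}$. The commutator $[\Lambda^s,V\cdot\nabla]$ is a pseudodifferential operator of order $s$. For Schwartz $v$, integration by parts therefore gives
\[
\langle V\cdot\nabla v,v\rangle_s=\int\big([\Lambda^s,V\cdot\nabla]v\big)\Lambda^sv-\frac12\int(\operatorname{div}V)(\Lambda^sv)^2\le K|v|_s^2 .
\]
The function $v_t:=v\circ\Phi_t$ solves $\partial_tv_t=V\cdot\nabla v_t$, so Gr\"onwall's inequality gives the second claim. Integrating $|\partial_tv_t|_{s-1}\le K|v_t|_s$ gives the third. Both extend to $H^s(\R^d)$ by density.
\end{proof}

\begin{lma}\label{lm:shell}
For $g\in H^{s+1}(\R^d)$ and $0<t\le t_0$, we have $|(\Pi_t-\Pi_{-t})g|_s^2\le Kt|g|_{s+1}^2$.
\end{lma}
\begin{proof}
The function $v:=g-\Pi_{-t}g$ vanishes on $\Omega_{-t}$, so $v_t:=v\circ\Phi_t$ vanishes on $\Omega_t$. We have $\langle g,v\rangle_s=|v|_s^2\le|g|_s^2$ and $|\langle g,v_t-v\rangle_s|\le|g|_{s+1}|v_t-v|_{s-1}$. By minimality and Lemma~\ref{lm:flow},
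\begin{align*}
|\Pi_tg|_s^2\le|g-v_t|_s^2
&=|g|_s^2-2|v|_s^2-2\langle g,v_t-v\rangle_s+|v_t|_s^2\\
&\le|g|_s^2-|v|_s^2+Kt|g|_{s+1}^2=|\Pi_{-t}g|_s^2+Kt|g|_{s+1}^2 .
\end{align*}
The projections are nested, so $|(\Pi_t-\Pi_{-t})g|_s^2=|\Pi_tg|_s^2-|\Pi_{-t}g|_s^2$.
\end{proof}

\subsection{Translating the Minimal Extension}
Write $\tau_zv:=v(\cdot-z)$. Translations are unitary on $H^s(\R^d)$.

\begin{lma}\label{lm:shift}
Let $g\in H^{s+1}(\R^d)$ and $f:=\Pi_\Omega g$. Then $|\tau_zf-f|_s^2\le K|z|\,|g|_{s+1}^2$ for $|z|\le t_0$. If $f$ is nonzero and flat on $\Omega$ in the direction $\omega$, then also $|\tau_{t\omega}f-f|_s^2\ge ct$ for all sufficiently small $t>0$.
\end{lma}
\begin{proof}
Let $t=|z|$. Since $\tau_z\Pi_\Omega=\Pi_{\Omega+z}\tau_z$,
\[
\tau_zf-f=\Pi_{\Omega+z}(\tau_zg-g)+(\Pi_{\Omega+z}-\Pi_{-t})g-(\Pi_\Omega-\Pi_{-t})g .
\]
The first term has norm at most $t|g|_{s+1}$. By \eqref{eq:nest}, the operators in the other two terms are projections dominated by $\Pi_t-\Pi_{-t}$. Lemma~\ref{lm:shell} now gives the upper bound.

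For the lower bound put $D:=\tau_{t\omega}f-f$. By \eqref{eq:nest}, both $f$ and $\tau_{t\omega}f$ lie in the range of $\Pi_t$. If $x\in\Omega_{-t}$, the segment from $x$ to $x-t\omega$ lies in $\Omega$, so $D(x)=0$. Therefore
\[
D=(\Pi_t-\Pi_{-t})D .
\]
As $(\xi\cdot\omega)\hat f(\xi)$ is not zero almost everywhere, there is a Schwartz function $\varphi$ with $\langle f,\partial_\omega\varphi\rangle_s\ne0$. We have $\langle D,\varphi\rangle_s=\langle f,\tau_{-t\omega}\varphi-\varphi\rangle_s=t\langle f,\partial_\omega\varphi\rangle_s+O(t^2)$. For small $t$, Lemma~\ref{lm:shell} applied to $\varphi$ yields
\[
ct\le|\langle D,\varphi\rangle_s|=|\langle D,(\Pi_t-\Pi_{-t})\varphi\rangle_s|\le K\sqrt t\,|D|_s .\qedhere
\]
\end{proof}

\subsection{From Frequencies to Eigenvalues}
For $f\in\HX$, let $m_f$ be the finite measure $\jxi^{2s}|\hat f(\xi)|^2d\xi$.

\begin{lma}\label{lm:compare}
Uniformly in $f\in\HX$ and $\lambda>0$,
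\[
G_f(\lambda)\asymp\int\frac{\lambda\jxi^{2s}}{1+\lambda\jxi^{2s}}\,dm_f(\xi).
\]
\end{lma}
\begin{proof}
The supremum in \eqref{eq:G} may be taken over all of $H^s(\R^d)$, because replacing $v$ by $\Pi_\Omega v$ does not decrease the quotient. The integral above is the same supremum with $|v|_0$ in place of $\|v\|_{L_2(\pi)}$. Since $\|v\|_{L_2(\pi)}\le K|v|_0$, the lower bound on $G_f$ follows.

A bounded Lipschitz domain has a linear extension operator that is bounded both from $L_2(\Omega)$ to $L_2(\R^d)$ and from $H^s(\Omega)$ to $H^s(\R^d)$ \cite{rychkov}. Let $\tilde v$ be the extension of $v|_\Omega$. Then $|\tilde v|_s\le K|v|_s$ and $|\tilde v|_0\le K\|v\|_{L_2(\pi)}$. Also $\langle f,\tilde v\rangle_s=\langle f,v\rangle_s$, since $\tilde v-v$ vanishes on $\Omega$. This gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:G}]
(a) Normalize $\|f\|_{H^{s+1}(\Omega)}=1$, so that $f=\Pi_\Omega g$ with $|g|_{s+1}\le K$. We have $|\tau_zf-f|_s^2=\int|e^{-iz\cdot\xi}-1|^2dm_f$. For $|\xi|\ge R$, the average of $|e^{-iz\cdot\xi}-1|^2$ over $|z|\le1/R$ is at least a positive constant. Lemma~\ref{lm:shift} thus gives
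\begin{equation}\label{eq:tail}
m_f\{\jxi>R\}\le K/R
\end{equation}
for large $R$, and hence for all $R>0$ because the total mass is at most $K$. By Lemma~\ref{lm:compare} and $\theta<1$,
\[
G_f(\lambda)\le K\int_0^1m_f\{\lambda\jxi^{2s}>u\}\,du\le K\lambda^\theta\int_0^1u^{-\theta}du\le K\lambda^\theta .
\]

(b) By \eqref{eq:tail}, $\int_{\jxi\le R}\jxi^2dm_f\le KR$. For small $t$ and $R\ge1$, Lemma~\ref{lm:shift} gives
\[
ct\le\int|e^{-it\omega\cdot\xi}-1|^2dm_f\le Kt^2R+4\,m_f\{\jxi>R\}.
\]
Taking $t=\eta/R$ with a small fixed $\eta$ shows that $m_f\{\jxi>R\}\ge c/R$. Now apply Lemma~\ref{lm:compare} with $R=\lambda^{-\theta}$.

(c) The minimal extension of $\phi_X(x)$ is $\psi(\cdot-x)$, whose measure is a constant multiple of $\jxi^{-2s}d\xi$. Hence $G_{\phi_X(x)}(\lambda)\le K\lambda\int(1+\lambda|\xi|^{2s})^{-1}d\xi\le K\lambda^{1-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
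The spectral measure of $C$ at $f$ is $M:=\sum_i\mu_i^{-1}\langle f,e_i\rangle_{L_2(\pi)}^2\delta_{\mu_i}$. In terms of it,
\[
G_f(\lambda)=\int\frac{\lambda}{t+\lambda}\,dM(t),\qquad T_f(\lambda)=\int_{[0,\lambda]}t\,dM(t).
\]
So $T_f(\lambda)\le2\lambda G_f(\lambda)$, and part 1 follows from Proposition~\ref{pr:G}(a). For part 2, Proposition~\ref{pr:G}(a,b) and Lemma~\ref{lm:tauber} give $L>1$ with $T_f(L\lambda)\ge(\lambda/L)\,c\lambda^\theta$ for $0<\lambda\le1$.

Summing part 1 over dyadic ranges of eigenvalues gives
\begin{equation}\label{eq:incl}
\|f\|_\beta\le K_\beta\|f\|_{H^{s+1}(\Omega)}\qquad(\beta<\beta_*).
\end{equation}
Conversely, $f\in[\mathcal H]_X^{\beta_*}$ implies $T_f(\lambda)=o(\lambda^{\beta_*})$, which part 2 excludes for flat nonzero $f$.
\end{proof}

\section{Proof of Theorem \ref{th:range}}
\paragraph{Part 1.} Apply \eqref{eq:incl} to each coordinate $\langle F_*,d_j\rangle_{\HY}$ and sum the squares.

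\paragraph{Part 2.} Suppose that \eqref{src} holds. If $\rho$ is bounded, weak compactness gives $g\in\HY$ equal to one $\nu$-almost everywhere. Then $\one=Pg\in[\mathcal H]_X^\beta$ by \eqref{eq:proj}, so $\beta<\beta_*$.

In general, let $g$ attain $\rho(\epsilon)$. Jensen's inequality gives $\|\one-Pg\|_{L_2(\pi)}\le\epsilon$. By Theorem~\ref{th:const} and \eqref{eq:proj}, for $\lambda\le1$,
\[
c\lambda^{\beta_*/2}\le T_\one(\lambda)^{1/2}\le\epsilon+T_{Pg}(\lambda)^{1/2}\le\epsilon+\lambda^{\beta/2}\|F_*\|_\beta\,\rho(\epsilon).
\]
Choose $\epsilon=\frac c2\lambda^{\beta_*/2}$. Then $\lambda^{(1+\zeta)\beta_*/2}\le K\lambda^{\beta/2}$ for all small $\lambda$, so $\beta\le(1+\zeta)\beta_*$.

\paragraph{Part 3.} The upper bound follows from part 2 and \eqref{eq:rho}. For the lower bound, fix $\beta$ with $\beta_*<\beta<\beta_*+(\beta_*-p)m/(2q)$. Choose $\alpha\in(p,1)$ and $q'>q$ such that
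\[
\eta:=\frac{\beta-\beta_*}{\beta_*-\alpha}<\frac m{2q'} .
\]
Let $f_\lambda$ be the projection of $\one$ onto the span of $\{e_i:\mu_i>\lambda\}$. Dyadic summation of Theorem~\ref{th:const}(1) gives
\[
\|\one-f_\lambda\|_\alpha^2\le K\lambda^{\beta_*-\alpha},\qquad\|f_\lambda\|_\beta^2\le K\lambda^{\beta_*-\beta}.
\]
By \eqref{eq:evd}, for each $j\ge0$ there is therefore a function $v_j$ with $\|\one-v_j\|_{L_\infty(\pi)}\le2^{-j}/4$ and $\|v_j\|_\beta\le K2^{j\eta}$. For $j\ge1$ put
\[
u_j:=(1-2^{-j})v_j-(1-2^{1-j})v_{j-1}.
\]
Almost everywhere, $|u_j-2^{-j}|\le\frac34\,2^{-j}$ and $\sum_ju_j=1$.

Let $U_j$ be the uniform law on the ball of radius $2^{j/q'}$ about the origin of $\R^m$. Take $\sum_ju_j(x)U_j$ as the law of $Y$ given $X=x$. Then $\E|Y|^q\le\sum_j2^{1-j}2^{jq/q'}<\infty$. Since $k_Y$ is translation invariant and integrable, the mean embedding of $U_j$ has squared norm $\iint k_Y\,dU_j\,dU_j\le K2^{-jm/q'}$. Hence
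\[
\|F_*\|_\beta\le K\sum_j2^{j\eta}\,2^{-jm/(2q')}<\infty .
\]
Finally, every conditional law dominates $U_1/8$, so \eqref{var} holds too.\qed

\section{Proofs of Theorems \ref{th:upper} and \ref{th:lower}}
Given the design, the responses are independent, so
\begin{equation}\label{eq:bv}
R_{n,\gamma}(\lambda)=\|B_\lambda\|_\gamma^2+\sum_i\sigma^2(x_i)\|w_i\|_\gamma^2,
\qquad B_\lambda:=\sum_iw_iF_*(x_i)-F_* .
\end{equation}
For $f\in\HX$ we have $f-\sum_iw_if(x_i)=r_\lambda(\hat C)f$ and $\|f\|_\gamma^2=\langle C^{1-\gamma}f,f\rangle_{\HX}$. Note also that
\[
n\lambda_n\to\infty,\qquad
\lambda_n^{\beta_*-\gamma}=\frac{\lambda_n^{-p-\gamma}}n=n^{-\frac{\beta_*-\gamma}{\beta_*+p}}\ge\frac1n .
\]
We take $n$ large and work on the event of Lemma~\ref{lm:conc}, on which
\begin{equation}\label{eq:event}
\tfrac12(C+\lambda)\preceq\hat C+\lambda\preceq2(C+\lambda)\qquad\text{for all }\lambda\ge1/n .
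\end{equation}
Define $\hat G_f(\lambda):=\langle f,\lambda(\hat C+\lambda)^{-1}f\rangle_{\HX}$. Inverting \eqref{eq:event} gives $\frac12G_f\le\hat G_f\le2G_f$ on $[1/n,\infty)$.

\subsection{The Upper Rate}
For $\lambda\ge1/n$ we have $C^{1-\gamma}\preceq\lambda^{-\gamma}(C+\lambda)\preceq2\lambda^{-\gamma}(\hat C+\lambda)$. Together with \eqref{eq:filter}, this gives
\[
\|r_\lambda(\hat C)f\|_\gamma^2\le2E^2\lambda^{1-\gamma}\hat G_f(\lambda),\qquad
\|w_i\|_\gamma^2\le\frac{2E^2}{n^2}\,\lambda^{-1-\gamma}\,\hat G_{\phi_X(x_i)}(\lambda).
\]
Apply Proposition~\ref{pr:G}(a) to the coordinates of $F_*$, and Proposition~\ref{pr:G}(c) to the $x_i$. Since $\sigma^2(x)\le\kappa_Y^2$, we get
\[
R_{n,\gamma}(\lambda)\le K\big(\lambda^{\beta_*-\gamma}+\lambda^{-p-\gamma}/n\big).
\]
Setting $\lambda=\lambda_n$ proves Theorem~\ref{th:upper}.\qed

\subsection{Bounding the Variance from Below}
From now on, constants depend only on $\pi$, $k_X$, $E$ and $\gamma$. We use the auxiliary norm
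\[
N(f)^2:=\sum_i(\mu_i+1/n)^{-\gamma}\langle f,e_i\rangle_{L_2(\pi)}^2\le\min\big\{\|f\|_\gamma^2,\ n\|f\|_{L_2(\pi)}^2\big\}.
\]
On $\HX$, $N^2$ is the quadratic form of the operator $(C+\frac1n)^{1-\gamma}-\frac1n(C+\frac1n)^{-\gamma}$. Applying \eqref{eq:event} and the L\"owner--Heinz inequality to both terms gives
\begin{equation}\label{eq:chi}
N(f)^2\ge\langle\chi(\hat C)f,f\rangle_{\HX},\qquad\chi(t):=\tfrac12(t-3/n)(t+1/n)^{-\gamma}.
\end{equation}
Here $\chi\ge-\frac32n^{\gamma-1}$ on $[0,3/n]$, $\chi\ge0$ beyond $3/n$, and $\chi(t)\ge t^{1-\gamma}/8$ for $t\ge6/n$.

Let $\lambda\le\lambda_n$. Denote by $\hat\mu_j$ the decreasing eigenvalues of $\hat C$, with eigenvectors $\hat v_j$ orthonormal in $\HX$. Since $\sum_iw_i\otimes w_i=\frac1n\hat Ch_\lambda(\hat C)^2$,
\begin{equation}\label{eq:trace}
\sum_i\|w_i\|_\gamma^2=\frac1n\sum_j\hat\mu_jh_\lambda(\hat\mu_j)^2\|\hat v_j\|_\gamma^2 .
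\end{equation}
By \eqref{eq:evd}, for a large constant $K_1$ at least $c\lambda_n^{-p}$ indices satisfy $5E\lambda_n\le\mu_j\le K_1\lambda_n$. For these indices, \eqref{eq:event} and the min--max principle give $2E\lambda_n\le\hat\mu_j\le3K_1\lambda_n$. Then $\hat\mu_jh_\lambda(\hat\mu_j)\ge\frac12$ by \eqref{eq:filter}, and $\|\hat v_j\|_\gamma^2\ge\hat\mu_j^{1-\gamma}/8$ by \eqref{eq:chi}. Each of these terms in the sum over $j$ in \eqref{eq:trace} is at least $c\lambda_n^{-\gamma}$. By \eqref{eq:bv} and \eqref{var},
\begin{equation}\label{eq:small}
R_{n,\gamma}(\lambda)\ge c\,\sigma^2\lambda_n^{\beta_*-\gamma}\qquad\text{for all }\lambda\le\lambda_n .
\end{equation}

\subsection{Bounding the Bias from Below}\label{sec:bias}
Let $\lambda\ge\lambda_n$. The estimated total mass misses one by
\[
b:=\one-\sum_iw_i=r_\lambda(\hat C)\one .
\]
Let $\hat M$ be the spectral measure of $\hat C$ at $\one$. By Proposition~\ref{pr:G}(a,b), Lemma~\ref{lm:tauber} applies to $\hat M$ with $\lambda_0=1/n$. It gives $L>1$ such that
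\[
\hat M(I)\ge c\lambda_n^\theta,\qquad I:=\Big[\frac{\lambda_n}{2EL^2},\frac{\lambda_n}{2E}\Big].
\]
Moreover $\hat M([0,3/n])\le2\hat G_\one(3/n)\le Kn^{-\theta}$. By \eqref{eq:filter}, $r_\lambda\ge\frac12$ on $I$ and $|r_\lambda|\le E$ everywhere. So \eqref{eq:chi} gives
\begin{equation}\label{eq:mass}
N(b)^2\ge\int\chi\,r_\lambda^2\,d\hat M\ge c\lambda_n^{\beta_*-\gamma}-Kn^{-(\beta_*-\gamma)}\ge\tfrac c2\lambda_n^{\beta_*-\gamma}
\end{equation}
for large $n$, because $n\lambda_n\to\infty$ and $\beta_*>\gamma$. If $\one\in\HY$, then $\langle\hat F_\lambda-F_*,\one\rangle_{\HY}=-b$, so \eqref{eq:mass} bounds the error from below for every realization of the responses.

For a general output kernel we may assume $\rho(n^{-2})<\infty$, as the theorem is otherwise trivial. Let $g$ attain $\rho(n^{-2})$ and put $a:=\one-Pg$. Then $\|a\|_{L_2(\pi)}\le n^{-2}$. By Markov's inequality, $\frac1n\sum_ia(x_i)^2\le n^{-3}$ outside a further event of probability at most $1/n$, which does not depend on $\lambda$.

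Let $S:\HX\to\R^n$ be evaluation at the design, with the norm $(\frac1n\sum_iz_i^2)^{1/2}$ on $\R^n$. Then $S^*S=\hat C$ and $\sum_iw_ia(x_i)=h_\lambda(\hat C)S^*(a(x_i))_i$. By \eqref{eq:event} and \eqref{eq:filter},
\[
\Big\|\sum_iw_ia(x_i)\Big\|_{L_2(\pi)}^2\le2\sup_{t\ge0}\big[t(t+\lambda)h_\lambda(t)^2\big]\,n^{-3}\le2E^2n^{-3}.
\]
Now $\langle B_\lambda,g\rangle_{\HY}=-b+a-\sum_iw_ia(x_i)$. The last two terms together have $N$-norm at most $3E/n$, which is negligible compared with $N(b)\ge cn^{-1/2}$. By \eqref{eq:proj}, \eqref{eq:bv} and \eqref{eq:mass},
\[
R_{n,\gamma}(\lambda)\ge\frac{N(\langle B_\lambda,g\rangle_{\HY})^2}{\|g\|_{\HY}^2}\ge c\,\rho(n^{-2})^{-2}\lambda_n^{\beta_*-\gamma}\qquad\text{for all }\lambda\ge\lambda_n .
\]
Together with \eqref{eq:small}, this proves Theorem~\ref{th:lower}.\qed

\section{Auxiliary Results}
\begin{lma}\label{lm:tauber}
Let $M$ be a finite measure on $[0,\infty)$ and $G(\lambda):=\int\frac\lambda{t+\lambda}dM(t)$ for $\lambda>0$. Let $0<\theta<1$ and $\lambda_0\ge0$. Suppose that $G(\lambda)\le K\lambda^\theta$ for $\lambda\ge\lambda_0$, and $G(\lambda)\ge c\lambda^\theta$ for $\lambda_0\le\lambda\le1$. Then there is $L>1$, depending only on $c$, $K$ and $\theta$, such that
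\[
M([\lambda/L,L\lambda])\ge\tfrac c2\lambda^\theta\qquad\text{for }L\lambda_0\le\lambda\le1 .
\]
\end{lma}
\begin{proof}
The range $t<\lambda/L$ contributes at most $2G(\lambda/L)\le2KL^{-\theta}\lambda^\theta$ to $G(\lambda)$. The range $t>L\lambda$ contributes at most $\frac2LG(L\lambda)\le2KL^{\theta-1}\lambda^\theta$. Choose $L$ so that the two bounds sum to at most $\frac c2\lambda^\theta$. On the remaining range the integrand is at most one.
\end{proof}

\begin{lma}\label{lm:conc}
For all sufficiently large $n$, \eqref{eq:event} holds with probability at least $1-2/n$.
\end{lma}
\begin{proof}
Fix $\alpha\in(p,1)$, and let $A$ be the norm of the embedding in \eqref{eq:evd}. By \cite[Lemma 17]{fs}, for $\tau\ge1$ and $\lambda>0$, with probability at least $1-2e^{-\tau}$,
\[
\big\|(C+\lambda)^{-1/2}(C-\hat C)(C+\lambda)^{-1/2}\big\|\le\frac{4A^2\tau g_\lambda}{3n\lambda^\alpha}+\sqrt{\frac{2A^2\tau g_\lambda}{n\lambda^\alpha}},
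\]
where $g_\lambda:=\log\big(2e\operatorname{tr}[C(C+\lambda)^{-1}](1+\lambda/\|C\|)\big)$. For $\lambda=1/n$ and $\tau=\log n$ we have $g_\lambda=O(\log n)$, so the right side is eventually below $\frac12$. This gives \eqref{eq:event} at $\lambda=1/n$. Adding a multiple of the identity gives it for larger $\lambda$.
\end{proof}

\begin{lma}\label{lm:rho}
The bounds \eqref{eq:rho} hold when $k_Y(y,y')=\psi_Y(y-y')$ is a Gaussian or Mat\'ern kernel on $\R^m$.
\end{lma}
\begin{proof}
Choose a centred Gaussian density $\varphi$ with $|\hat\varphi|^2\le K\hat\psi_Y$, and let $Z\sim\varphi$ be independent of $Y$. Let $g_R$ be the convolution of $\varphi$ with the indicator of $\{|y|\le R\}$. The squared RKHS norm is proportional to $\int|\hat g|^2/\hat\psi_Y$, so Plancherel's theorem gives $\|g_R\|_{\HY}^2\le KR^m$. Since $0\le g_R\le1$,
\[
\|\one-g_R\|_{L_2(\nu)}^2\le\E[1-g_R(Y)]=\mathbb P(|Y-Z|>R).
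\]
Take $R=K\epsilon^{-2/q}$ in the first case of \eqref{eq:rho}, and $R=K\sqrt{\log(1/\epsilon)}$ in the second.
\end{proof}

\section{Intercepts and Other Corner Cases}
\paragraph{Adding a constant to the kernel:} This does not help. Theorems~\ref{th:const}--\ref{th:lower} hold with the same $\beta_*$ for the kernel $k_X+a$, $a>0$. Its RKHS is $\HX$ with the equivalent squared norm $\min_{u\in\R}\{\|v-u\one\|_{\HX}^2+u^2/a\}$. The corresponding inner product of $f$ and $v$ is
\[
\langle f-u_f\one,v\rangle_{\HX},\qquad u_f:=\frac{\langle f,\one\rangle_{\HX}}{\|\one\|_{\HX}^2+1/a}.
\]
By \eqref{eq:G}, the new function $G_f$ is comparable to the old $G_{f-u_f\one}$. The map $f\mapsto f-u_f\one$ is injective, is bounded on $H^{s+1}(\Omega)$, preserves flatness, and sends the new feature of $x$ to $\phi_X(x)$. So Proposition~\ref{pr:G} carries over. Equivalence of the norms preserves \eqref{eq:evd}, and the remaining proofs use nothing else about $k_X$.

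\paragraph{Centring:} Subtracting a fixed $\mu\in\HY$ from the responses can remove the constant component. It does not restore \eqref{src} if one covariate is irrelevant. Suppose that $F_*$ satisfies \eqref{smo}, is not constant, and does not depend on one coordinate of $x$. For every $\mu$, some function $\langle F_*-\mu,d_j\rangle_{\HY}$ is then flat and nonzero. Theorem~\ref{th:const} gives $F_*-\mu\notin[\G]^{\beta_*}$, whatever the output kernel and the tails of $Y$.

\paragraph{No boundary:} For an invariant kernel and the uniform law on a sphere or a torus, $\one$ is an eigenfunction of the kernel operator. If its eigenvalue is positive, independent pairs satisfy \eqref{src} for every $\beta$. The boundary in Assumption 1 is therefore essential.

\end{document}
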